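# The least uniform error at a fixed density when the worst case is controlled

Claude

*Autonomous unpublished manuscript*

## Summary

A density in $d$ dimensions is to be estimated, its Laplacian being bounded by a known constant. The worst-case uniform error is required to be asymptotically, in probability, at most $c$ times the minimax value. The least uniform error then possible is found exactly at every fixed density whose Laplacian is uniformly continuous and strictly within the bound, and one estimate attains it at all these densities. An error of smaller order than $(n^{-1}\log n)^{2/(d+4)}$ at all of them is possible if and only if $c\ge\kappa_d$, where $1.045<\kappa_1<1.057$ and $\kappa_d\to2$. A suitably tuned Epanechnikov estimate has $c<\kappa_d$ in every dimension, and there is a normal density at which no estimate with as good a worst case can improve on its rate. The fluctuations in Silverman's test graph, by contrast, can be removed at arbitrarily small cost.

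*Some key words:* Density estimation; Kernel; Minimax; Optimal recovery; Superefficiency; Test graph; Uniform error.

## 1. Introduction

Silverman (1978) considered the choice of window width for a kernel estimate of a density $f$ with uniformly continuous second derivative, the criterion being the uniform error. When the largest bias is balanced against the largest random error, the error is of order $(n^{-1}\log n)^{2/5}$. The second derivative of the estimate, which he called the test graph, then has random fluctuations proportional to $\sup|f''|$. In several dimensions the Laplacian plays the same part. For a nonnegative kernel the rate does not improve when $f$ is smoother, although other kernels then converge faster (Bartlett, 1963). We ask how much any method can gain at a smooth density without losing in the worst case.

The worst case itself is well understood. Exact minimax constants for uniform error over Hölder classes were found by Korostelev (1993) and Donoho (1994) and, for densities, by Korostelev & Nussbaum (1999). If constants are ignored, one estimate can attain the best uniform rate for a whole range of degrees of smoothness (Giné & Nickl, 2010). In the white noise model such adaptation costs a constant factor in the maximal uniform risk (Lepski, 1992; Tsybakov, 1998). These results concern maxima over classes. Behaviour at a fixed function was studied by Brown, Low & Zhao (1997), who showed that in nonparametric problems every function can be a point of superefficiency. For integrated squared error this is even compatible with exact asymptotic minimaxity; see Tsybakov (2009, §3.8).

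Uniform error under a bound on the second derivative turns out to behave differently. We determine the whole trade-off between the worst case and the error at a fixed density, and show that one estimate is best at all the densities considered.

The closest earlier idea is that of Dümbgen (2003). He found unequal optimal constants for the upper and lower confidence limits of a fixed convex function in white noise, with a constant factor separating his upper and lower bounds in the uniform norm. Our extremal problem has a similar asymmetry, and is an ordered modulus of continuity in the sense of Cai & Low (2004). The link with optimal recovery is due to Donoho (1994). The method of hiding one bump among many possible sites follows Lepski & Tsybakov (2000) and Dümbgen & Spokoiny (2001).

The univariate result and its consequences are described first, and then the multivariate case. The proofs, which cover all dimensions, occupy §§5–8.

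## 2. Description of the result: the univariate case

Let $X_1,\ldots,X_n$ be independent observations with density $f$. Write $\|\cdot\|$ for the supremum norm, $\|\cdot\|_p$ for the $L^p$ norm, and $z_+=\max(z,0)$. Fix $M>0$. Let $\mathcal F$ be the class of twice continuously differentiable densities with $\|f''\|\le M$. Let $\mathcal F_0$ consist of those members for which $f''$ is uniformly continuous and $|f''(x)|<M$ for every $x$. Estimates may depend on $M$ and need not be linear.

For $|\theta|<1$ define
$$
\omega(\theta)=\sup\{g(0):\ g\in C_c^\infty,\ \|g\|_2\le1,\ \|\theta+g''\|\le1\},\qquad w(\theta)=\omega(\theta)/\omega(0). \tag{1}
$$
Lemma 1 below shows that $w$ is concave and extends continuously to $[-1,1]$. In particular $w(\theta)+w(-\theta)\le2$. Put $\kappa=\max w$ and
$$
r_n=M^{1/5}\Big(\frac{2\log n}{5n}\Big)^{2/5},\qquad \rho_n(f)=\omega(0)\|f\|^{2/5}r_n .
$$
An estimate $\hat f_n$ will be said to have *guarantee* $c$ if, for every $\varepsilon>0$,
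$$
\sup_{f\in\mathcal F}\mathrm{pr}_f\{\|\hat f_n-f\|>c\rho_n(f)+\varepsilon r_n\}\to0. \tag{2}
$$
Finally, put
$$
w^{\pm}(x)=\{f(x)/\|f\|\}^{2/5}\,w\{\pm f''(x)/M\},\qquad W(f)=\max(\|w^+\|,\|w^-\|).
$$

**Theorem 1.** (a) *An estimate with guarantee $c$ exists if and only if $c\ge1$.*

(b) *If $\hat f_n$ has guarantee $c$, then for every $f\in\mathcal F_0$ and $\varepsilon>0$*
$$
\mathrm{pr}_f\big[\|\hat f_n-f\|\ge\{W(f)-c-\varepsilon\}\rho_n(f)\big]\to1 .
$$

(c) *For each $c\ge1$ there is an estimate $\hat f_n$ with guarantee $c$ such that, for every $f\in\mathcal F_0$,*
$$
(\hat f_n-f)/\rho_n(f)\to b_f=(w^+-c)_+-(w^--c)_+
$$
*uniformly in $x$, in probability. In particular $\|\hat f_n-f\|/\rho_n(f)\to\{W(f)-c\}_+$ in probability.*

(d) *Given $\varepsilon>0$, the estimate in* (c) *can be smoothed to give an estimate $\check f_n$ such that $\|\check f_n-f\|\le\|\hat f_n-f\|+\varepsilon r_n$ for every $f\in\mathcal F$, while $\|\check f_n''-f''\|\to0$ in probability for every $f\in\mathcal F_0$.*

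Part (a) is a version for $\mathcal F$ of the theorem of Korostelev & Nussbaum, and serves to fix the scale. The main assertions are (b) and (c): among estimates with a given guarantee, one is asymptotically best, on the scale $\rho_n$, at every density in $\mathcal F_0$.

The quantities $w^+\rho_n$ and $w^-\rho_n$ are the height of the highest bump and the depth of the deepest dip that can be put into $f$ near $x$ without being detected and without leaving $\mathcal F$. Where $f$ is curved, more of the allowance $M$ remains in one direction than in the other, and one of these quantities can exceed the minimax error. The estimate must then lean in that direction. The next theorem shows that this happens.

**Theorem 2.** *In one dimension, $1.045<w(\tfrac12)\le\kappa<1.057$. The kernel estimate with Silverman's piecewise quartic kernel, and with the window width defined at the end of §5, has guarantee $1.01$.*

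That window width minimizes the sum of the bounds on the bias and the random error. It differs by a constant factor from the width in Silverman's Lemma, which equates the two terms and uses $\|f''\|$ in place of $M$.

## 3. Some consequences

**Corollary.** (i) *At a normal density with $\|f''\|=\frac12M$, every estimate with guarantee $c<w(\frac12)$ has error at least $\{w(\frac12)-c-o_p(1)\}\rho_n(f)$.*

(ii) *If $f\in\mathcal F_0$ and $f''\ge-\frac12M$, then $W(f)>1$. Thus an estimate with guarantee $1$ has error of exact order $r_n$ at every such density.*

(iii) *There is an estimate with guarantee $c$ and error $o_p(r_n)$ at every $f\in\mathcal F_0$ if and only if $c\ge\kappa$. The condition remains necessary if this error is required only at the normal densities in $\mathcal F_0$.*

*Proof.* For a normal density, $\|f''\|$ is attained at the mode. If $\|f''\|=\theta M$ with $0<\theta<1$, it follows that $W(f)\ge w(\theta)$, which gives (i). Since $w$ is concave and $w(\frac12)>w(0)$, we have $\kappa=\sup_{0<\theta<1}w(\theta)$. Together with $W(f)\le\kappa$, this gives (iii).

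For (ii), concavity gives $w(\theta)\ge1+\eta\theta$ on $[0,\frac12]$ for some $\eta>0$. Suppose that $W(f)\le1$, and put $u=1-f/\|f\|$. At a point where $\theta=-f''/M$ is positive, $w^-\le1$ implies $(1-u)(1+\eta\theta)\le1$, and so $\eta\theta\le(1+\eta)u$. Hence $u''\le Cu$ everywhere, for some $C>0$. Also $u\ge0$, and $u$ vanishes somewhere, because the uniformly continuous density $f$ attains its supremum. By the strong maximum principle (Gilbarg & Trudinger, 1983, Theorem 3.5), a nonnegative $C^2$ solution of $\nabla^2u\le Cu$ on $R^d$ which vanishes at one point vanishes identically. Then $f$ is constant, which is impossible. ∎

Thus any method whose guarantee matches the value $1.01$ of Theorem 2 has asymptotic error at least $0.035\rho_n$ at the normal density in (i). The rate $(n^{-1}\log n)^{2/5}$ there is forced by the guarantee, whatever the form of the estimate.

The constant can nevertheless be improved considerably. The best estimate with guarantee $1$ has asymptotic error below $0.057\rho_n$ throughout $\mathcal F_0$. At the deterministic width corresponding to Theorem 2, formula (4) of Silverman (1978) gives at least $0.8\rho_n$ for the random error of the kernel estimate alone.

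To first order the error of the best estimate is entirely systematic. Since $w\le1$ on $[-1,0]$, the function $b_f$ has the sign of $f''$ wherever it is not zero. So the tendency of a nonnegative kernel to lower peaks cannot be avoided altogether, whereas by Theorem 1(d) the fluctuations in the test graph can.

If $c>\kappa$ there is no restriction on the rate in $\mathcal F_0$. It is shown in §7 that any estimate can then be modified to have guarantee $c$, while remaining unchanged with probability tending to one at each $f\in\mathcal F_0$ where its error is $o_p(r_n)$.

## 4. The multivariate case

For densities on $R^d$, replace second derivatives by Laplacians in the definitions of $\mathcal F$, $\mathcal F_0$, $\omega$ and $w^\pm$. Replace the exponent $2/5$ by $\gamma=2/(d+4)$, and put
$$
r_n=M^{d/(d+4)}\Big\{\frac{2d\log n}{(d+4)n}\Big\}^{\gamma}.
$$
Write $\kappa_d$ for $\kappa$. By the Epanechnikov estimate we mean the estimate with kernel proportional to $(1-|x|^2)_+$ and with the window width of §5.

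**Theorem 3.** *With Laplacians in place of second derivatives and with spherical normal densities, Theorem 1 and the Corollary hold in every dimension. The Epanechnikov estimate has a guarantee $e_d$ satisfying*
$$
1\le e_d<w(\tfrac12)\le\kappa_d\le2 .
$$
*At a fixed $f\in\mathcal F$ with $\|\nabla^2f\|=\theta M$, its error is at most $\{e_d(d\theta+4)/(d+4)+o_p(1)\}\rho_n(f)$. As $d\to\infty$,*
$$
e_d\to1,\qquad w(\theta)\to1+\theta\quad(|\theta|<1),\qquad\kappa_d\to2 .
$$

Consider a spherical normal density with $\|\nabla^2f\|=\theta M$, where $0<\theta<1$. In units of $\rho_n$, the asymptotic error of the Epanechnikov estimate is at most $e_d(d\theta+4)/(d+4)$. That of any estimate with the same guarantee is at least $w(\theta)-e_d$. Both numbers tend to $\theta$ as $d\to\infty$. At these densities, therefore, even the improvement in the constant disappears in high dimensions.

The results have some limitations. The bound $M$ is taken as known. The sample size tends to infinity before the dimension does. The estimate of Theorem 1(c) involves sequences which increase sufficiently slowly, and no claim is made about its behaviour in samples of moderate size.

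## 5. The theoretical background

By a change of scale we may take $M=1$. Put
$$
\lambda=\frac{d\log n}{d+4},\qquad h=(2\lambda/n)^{1/(d+4)} .
$$
Then $r_n=h^2$ and $\log h^{-d}\sim\lambda$, and $h^{-d}\le e^\lambda$ for large $n$. For a function $L$ write $L_s(x)=s^{-d}L(x/s)$.

A *kernel* will mean a Lipschitz function $K$ of compact support for which there is an integrable function $G$ of compact support satisfying $\nabla^2G=K-\delta_0$ as distributions, where $\delta_0$ is the unit mass at zero. For every $g\in C^2$ we then have
$$
K_s*g-g=s^2G_s*\nabla^2g. \tag{3}
$$
Thus $K_s$ is also a kernel, with $s^2G_s$ in place of $G$.

Every radial Lipschitz function of compact support and integral one is a kernel. Indeed, if $\Gamma$ is the usual fundamental solution of $\nabla^2\Gamma=\delta_0$, then $G=K*\Gamma-\Gamma$ has compact support by the mean value property. Taking $g=|x|^2$ in (3) gives $\int G=(2d)^{-1}\int|x|^2K$. If also $K\ge0$, then $G\ge0$, because $\Gamma$ is subharmonic.

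Fix a smooth nonnegative radial kernel $\psi$, with associated function $\Phi$. By (3), $f=\psi*f-\Phi*\nabla^2f$. Hence all members of $\mathcal F$ are bounded by $B=\|\psi\|+\|\Phi\|_1$. They also have a common modulus of continuity, since translation is continuous in $L^1$.

For a kernel $K$, $|\theta|\le1$ and $t\ge0$, define
$$
\Omega_K(\theta,t)=\|G\|_1+\theta\int G+t^{1/2}\|K\|_2 .
$$

**Lemma 1.** *The function $\omega$ is concave, extends continuously to $[-1,1]$, and satisfies*
$$
\inf_K\Omega_K(\theta,t)=t^\gamma\omega(\theta). \tag{4}
$$
*For $|\theta|<1$, the supremum in* (1) *is unchanged if both inequalities are made strict and $\int g=0$ is required.*

*Proof.* If $t>0$ and $s=t^{1/(d+4)}$, then
$$
\Omega_{K_s}(\theta,t)=t^\gamma\Omega_K(\theta,1). \tag{5}
$$
For $t=0$, letting $s\to0$ shows that the infimum in (4) is zero. It is therefore enough to take $t=1$. The infimum is then a finite, concave and upper semicontinuous function of $\theta\in[-1,1]$, and so is continuous. We must identify it with $\omega$ for $|\theta|<1$.

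If $g$ is admissible in (1), then
$$
g(0)=\int Kg-\int G(\theta+\nabla^2g)+\theta\int G\le\Omega_K(\theta,1).
$$

For the converse, consider on $L^2\times C_0(R^d)$ the continuous sublinear functional
$$
p(u,v)=\max\Big\{\|u\|_2,\ \frac{\sup v}{1-\theta},\ \frac{\sup(-v)}{1+\theta}\Big\}.
$$
For $g\in C_c^\infty$ we have $g(0)\le\omega(\theta)p(g,\nabla^2g)$. By the Hahn–Banach and Riesz theorems, the functional $(g,\nabla^2g)\mapsto g(0)$ has an extension $\int Ku-\int v\,dG$ dominated by $\omega(\theta)p$, where $K\in L^2$ and $G$ is a finite signed measure. Thus $\nabla^2G=K-\delta_0$. Maximizing the extension over $\{p\le1\}$ gives
$$
\|K\|_2+|G|(R^d)+\theta G(R^d)\le\omega(\theta). \tag{6}
$$

The finite measure $U=G-\Phi$ has a bounded Fourier transform, and $\nabla^2U=K-\psi\in L^2$. Hence $U$ is a function belonging both to the Sobolev space $H^2$ and to $L^1$. By smooth truncation and mollification it can be approximated in both norms by some $V\in C_c^\infty$. Then $\psi+\nabla^2V$ is a kernel, with associated function $\Phi+V$, and its value of $\Omega$ is arbitrarily close to the left side of (6). This proves (4).

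For the last assertion, multiply $g$ by a constant slightly less than one, which makes both inequalities strict. Then subtract $(\int g)\psi_s$ with $s$ large. ∎

We write $o_u(1)$ for a quantity whose supremum norm tends to zero in probability uniformly over $f\in\mathcal F$, and $o_p(1)$ when this holds for the fixed $f$ under discussion. If countably many quantities are each $o_u(1)$, then so is the largest in absolute value of the first $J_n$ of them, provided that $J_n\to\infty$ slowly enough. This will be called the diagonal argument.

For a Lipschitz function $L$ of compact support, put
$$
f_L(x)=n^{-1}\sum_{i=1}^nL_h(x-X_i),\qquad Z_L=h^{-2}(f_L-L_h*f).
$$
The next lemma gives the familiar bound on the random error, in the uniform form that we need.

**Lemma 2.** *For fixed $L$, the variance of $Z_L(x)$ tends to zero uniformly in $x$ and $f\in\mathcal F$, and*
$$
|Z_L|\le\|L\|_2f^{1/2}+o_u(1). \tag{7}
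$$

*Proof.* By equicontinuity, the variance is at most $\{\|L\|_2^2f(x)+o(1)\}/(2\lambda)$. Each of the $n$ centred summands is $O(h^2/\lambda)$. Bernstein's inequality therefore gives
$$
\mathrm{pr}\{|Z_L(x)|>z\}\le2\exp\Big\{-\frac{\lambda z^2}{\|L\|_2^2f(x)+o(1)}\Big\}, \tag{8}
$$
uniformly in $x$, $f$ and bounded $z>0$.

We first prove the weaker bound
$$
|Z_L|\le(d+4)\|L\|_2f^{1/2}+o_u(1). \tag{9}
$$
Divide $R^d$ into cubes $Q$ of side $h$, and let $p_Q$ be the probability of the set $Q-h\,\mathrm{supp}\,L$. Then $\sum p_Q=O(1)$. With probability $1-O(n^{-1})$, none of these sets with $p_Q<n^{-3}$ contains two observations. In that case $|Z_L|=O(h^2/\lambda)$ on the corresponding cubes.

There are $O(n^3)$ other cubes. The Lipschitz constant of $Z_L$ is $O(h^{-d-3})=o(n)$, so on these cubes it suffices to consider a grid of mesh $1/n$, having $O(n^{d+3})$ points. For $z=(d+4)\|L\|_2f(x)^{1/2}+\varepsilon$, the bound (8) is eventually at most $2n^{-d(d+4)}$. Summation proves (9).

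By (9), in proving (7) we may replace $L$ by a smooth approximation in $L^2$, and may consider only points where $f\ge\eta$, for a small fixed $\eta>0$. Applying (9) to the partial derivatives of $L$ gives $h|\nabla Z_L|\le C+o_u(1)$. At a further cost $O(\eta)$ we may therefore pass to a grid of mesh $\eta h$. By equicontinuity and $\int f=1$, only $O(h^{-d})$ of its points have $f\ge\frac12\eta$. For $z=\|L\|_2f(x)^{1/2}+\varepsilon$, the bound (8) is eventually at most $2e^{-(1+\varepsilon')\lambda}$, where $\varepsilon'>0$ depends only on $\varepsilon$, $L$ and $B$. Since $h^{-d}\le e^\lambda$, summation proves (7). ∎

Put $\bar f=f_\psi$ and $\bar\rho=\omega(0)\|\bar f\|^\gamma h^2$. By (3) and (7), both $\bar f-f$ and $h^{-2}\{\bar\rho-\rho_n(f)\}$ are $o_u(1)$.

We can now specify the window width used in Theorems 2 and 3. For a kernel $K$ define
$$
c_K=\min_{s>0}\Omega_{K_s}(0,1)/\omega(0),
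$$
so that $c_K\ge1$ by (4). Enumerate the positive rationals, and let $\hat s$ minimize $\Omega_{K_s}(0,\|\bar f\|)$ over the first $J_n$ of them. The window width is $\hat sh$. By (3), (7) and the diagonal argument, the error of the resulting estimate is at most
$$
h^2\big\{\hat s^2\|G\|_1\|\nabla^2f\|+\hat s^{-d/2}\|K\|_2\|\bar f\|^{1/2}+o_u(1)\big\}. \tag{10}
$$
By (5) and Dini's theorem, the minimum of $\Omega_{K_s}(0,t)$ over the first $J$ rationals tends to $c_K\omega(0)t^\gamma$, uniformly for bounded $t$. Hence the estimate has guarantee $c_K$.

For fixed $f$, $\hat s$ converges in probability to the unique minimizer of $\Omega_{K_s}(0,\|f\|)$, at which the two terms are in the ratio $d:4$. If $\|\nabla^2f\|=\theta$, the bound (10) therefore equals
$$
\Big\{c_K\frac{d\theta+4}{d+4}+o_p(1)\Big\}\rho_n(f). \tag{11}
$$

## 6. The lower bounds

Fix $f\in\mathcal F_0$, a point $x_0$ with $t=f(x_0)>0$, and a sign. Put $\theta=\pm\nabla^2f(x_0)$. Choose a nearly extremal function $g_*$ for $\omega(\theta)$ as in the last part of Lemma 1, and let $g(x)=\pm t^\gamma g_*(t^{-\gamma/2}x)$. Then
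$$
\int g=0,\qquad \beta=\|g\|_2^2/t<1,\qquad\|\nabla^2f(x_0)+\nabla^2g\|<1,
$$
and $h^2|g(0)|/\rho_n(f)$ is as close to $w^\pm(x_0)$ as we please. Fix $\beta'\in(\beta,1)$.

In the cube of side $1/\log n$ centred at $x_0$, place $N$ disjoint cubic cells $Q_j$, with centres $x_j$ and with side a fixed multiple of $h$. Choose the multiple so that $Q_j$ contains the support of
$$
g_j(x)=h^2g\{(x-x_j)/h\}.
$$
We can arrange that $\log N\sim\lambda$. For large $n$ each $f+g_j$ belongs to $\mathcal F$. If $\theta=0$, so does $f+\sum\xi_jg_j$ for every choice of signs $\xi_j$. These perturbations change $\rho_n(f)$ by $o(h^2)$, uniformly.

Because $\int g_j=0$, the allocation of the observations to the cells and to their complement has the same law under all these densities. By Chernoff's bound, with probability tending to one the counts in the cells are all $1+o(1)$ times their expectations. We condition on such an allocation, after which the observations remain independent.

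The likelihood ratio of $f+g_j$ to $f$ is
$$
\Lambda_j=\prod_{X_i\in Q_j}\{1+g_j(X_i)/f(X_i)\}.
$$
Here $g_j/f=O(h^2)$, this ratio has conditional mean zero under $f$, and $n\int g_j^2/f=\{2\beta+o(1)\}\lambda$. Expanding the logarithm shows that $\log\Lambda_j$ has mean $-\{\beta+o(1)\}\lambda$ under $f$ and mean $\{\beta+o(1)\}\lambda$ under $f+g_j$. Its variance is $O(\lambda)$ under both. By Chebyshev's inequality, uniformly in $j$,
$$
\mathrm{pr}_f(\Lambda_j<e^{-\beta'\lambda})\to0,\qquad \mathrm{pr}_{f+g_j}(\Lambda_j>e^{\beta'\lambda})\to0. \tag{12}
$$

*Proof of Theorem* 1(b). Put $\Lambda_j'=\Lambda_j1(\Lambda_j\le e^{\beta'\lambda})$. By the second part of (12), $E_f(\Lambda_j-\Lambda_j')\to0$ uniformly in $j$. By independence,
$$
\mathrm{var}_f\Big(N^{-1}\sum\Lambda_j'\Big)\le e^{\beta'\lambda}/N\to0 .
$$
Therefore $E_f|N^{-1}\sum\Lambda_j-1|\to0$. On removing the conditioning, we see that the total variation distance between the law of the sample under $f$ and the average of its laws under the $f+g_j$ tends to zero.

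Consider the event
$$
\|\hat f_n-f\|<h^2|g(0)|-c\rho_n(f)-\varepsilon h^2 .
$$
On this event $\|\hat f_n-f-g_j\|>c\rho_n(f)+\varepsilon h^2$ for every $j$. By (2), its probability under $f+g_j$ tends to zero uniformly in $j$. Hence so does its probability under $f$. Choosing $x_0$, the sign and $g_*$ so that $h^2|g(0)|/\rho_n(f)$ is close to $W(f)$ completes the proof. ∎

*Proof of necessity in Theorem* 1(a). We use the argument of Korostelev (1993). Take $f\in\mathcal F_0$ constant near a point $x_0$ at which it attains its maximum, so that $\theta=0$ and $w^+(x_0)=1$. Let the true density be $f+\sum\xi_jg_j$, with independent equiprobable signs.

Let $\Lambda_j^-$ be the likelihood ratio for $f-g_j$; it also satisfies the first part of (12). Given the allocation, the least probability of misjudging $\xi_j$ is
$$
\tfrac12E_f\min(\Lambda_j,\Lambda_j^-)\ge\tfrac14e^{-\beta'\lambda}
$$
for large $n$. The cells are conditionally independent, so the probability of judging all the signs correctly is at most $\exp(-\frac14Ne^{-\beta'\lambda})$, which tends to zero. An estimate with error less than $h^2g(0)$ determines all the signs. Since $h^2g(0)/\rho_n(f)$ can be arbitrarily close to one, no guarantee $c<1$ is possible. ∎

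## 7. Construction of the best estimate

We construct a band for $f$, and then keep the estimate within $c\bar\rho$ of both edges. The edges of the usual band about a kernel estimate carry the fluctuations of that estimate. The following construction removes them by further smoothing, without widening the band at densities in $\mathcal F_0$. Write $\rho$ for $\rho_n(f)$.

**Lemma 3.** *There are continuous functions $l$ and $u$, computed from the sample, such that*
$$
l-h^2o_u(1)\le f\le u+h^2o_u(1),\qquad u-l\le2\rho+h^2o_u(1), \tag{13}
$$
*and such that, for each $f\in\mathcal F_0$,*
$$
u-f\le\rho w^++h^2o_p(1),\qquad f-l\le\rho w^-+h^2o_p(1). \tag{14}
$$

*Proof.* The radial kernel $\chi=(4\psi-\psi_2)/3$ has zero second moment, so its associated function has integral zero. By (3) and the uniform continuity of $\nabla^2f$,
$$
\|\chi_{Ah}*f-f\|=o(h^2)\qquad(f\in\mathcal F_0) \tag{15}
$$
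for each fixed $A>0$.

For a kernel $K$ and an integer $A\ge1$, put $P=K*\chi_A$. For $A=0$ put $P=K$. In either case let $L=K-P$, and define
$$
T=\sup_x\big\{h^{-2}|f_L(x)|-\|L\|_2\bar f(x)^{1/2}\big\}_+,\qquad
R=\|G\|_1+(\|L\|_2+\|P\|_2)\bar f^{1/2}+T .
$$

Choose a nonrandom point $x^*$, depending on $n$ and $f$, at which the function $h^{-2}|L_h*f|-\|L\|_2f^{1/2}$ is within $1/n$ of its supremum. The variance assertion of Lemma 2 gives $Z_L(x^*)=o_u(1)$. Evaluating the expression in $T$ at this single point shows that, at all points simultaneously,
$$
h^{-2}|L_h*f|\le\|L\|_2f^{1/2}+T+o_u(1). \tag{16}
$$
Now
$$
f-f_P=(f-K_h*f)+L_h*f-h^2Z_P .
$$
Bounding the three terms by (3), (16) and (7), we obtain
$$
|f-f_P|\le h^2\{R+o_u(1)\}. \tag{17}
$$

Suppose next that $f\in\mathcal F_0$ and $A\ge1$. By (15), $L_h*f=K_h*(f-\chi_{Ah}*f)=o(h^2)$ uniformly. Hence $T=o_p(1)$, by (7). Also
$$
h^{-2}(f_P-f)=\nabla^2f\int G+Z_P+o(1)
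$$
uniformly. Since $\|L\|_2\le\|K\|_2+\|P\|_2$, it follows that
$$
R\pm h^{-2}(f_P-f)\le\Omega_K(\pm\nabla^2f,f)+3B^{1/2}\|P\|_2+o_p(1). \tag{18}
$$
Here $\|P\|_2\le\|K\|_1\|\chi\|_2A^{-d/2}$, which is small for large $A$.

By Lemma 1 and compactness, there is a sequence of kernels such that the minimum of $\Omega_K(\theta,t)$ over the first $J$ of them tends to $t^\gamma\omega(\theta)$ uniformly on $[-1,1]\times[0,B+1]$. Define
$$
u=\min(f_P+h^2R),\qquad l=\max(f_P-h^2R),
$$
where $K$ ranges over the first $J_n$ kernels and $0\le A\le J_n$.

The first part of (13) follows from (17) by the diagonal argument. The second follows from the terms with $A=0$, for which $R=\Omega_K(0,\bar f)$. To obtain (14), apply (18) to a large fixed number of the kernels and then to a large fixed $A$, noting that $h^2f^\gamma\omega(\pm\nabla^2f)=\rho w^\pm$. ∎

**Lemma 4.** *For each $c\ge1$ there is an estimate $\tilde f$ such that $\tilde f=f+\rho b_f+h^2o_p(1)$ for every $f\in\mathcal F_0$.*

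*Proof.* We first use the method of Lepski (1990). Put $p_A=f_{\chi_A}$ and $C=B^{1/2}\|\chi\|_2$. By (7) and (15), for fixed $A$,
$$
\|p_A-f\|\le h^2\{CA^{-d/2}+o_p(1)\}.
$$
Let $\hat A$ be the largest integer $A\le n$ such that $\|p_A-p_k\|\le3Ck^{-d/2}h^2$ for $k=1,\ldots,A$. Any fixed $A$ satisfies this condition with probability tending to one. When it does, $\hat A\ge A$ and
$$
\|p_{\hat A}-f\|\le h^2\{4CA^{-d/2}+o_p(1)\}.
$$
Since $A$ is arbitrary, $p_{\hat A}=f+h^2o_p(1)$.

The Laplacian is estimated by an oversmoothed test graph. The function $\nabla^2f_{\psi_A}$ has mean $\psi_{Ah}*\nabla^2f$, and its random part is $Z_L$ with $L=\nabla^2(\psi_A)$. By (7) this is at most $B^{1/2}\|\nabla^2\psi\|_2A^{-2-d/2}+o_u(1)$ in absolute value. Let $A\to\infty$ slowly with $n$ and truncate the values to $[-1,1]$. We obtain a function $\bar\theta=\nabla^2f+o_p(1)$.

Define $\bar b$ by the formula for $b_f$, with $\bar f$ and $\bar\theta$ in place of $f$ and $\nabla^2f$. Since $w$ is continuous on $[-1,1]$, $\bar b=b_f+o_p(1)$. Take $\tilde f=p_{\hat A}+\bar\rho\bar b$. ∎

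*Proof of Theorem* 1(c) *and of sufficiency in* (a). Define
$$
\hat f_n=\max\{u-c\bar\rho,\ \min(\tilde f,\ l+c\bar\rho)\}. \tag{19}
$$
Since $c\ge1$, the second part of (13) gives
$$
u-c\bar\rho\le\hat f_n\le l+c\bar\rho+h^2o_u(1).
$$
The first part of (13) now gives $|\hat f_n-f|\le c\rho+h^2o_u(1)$, which is the required guarantee.

Let $f\in\mathcal F_0$. Because $w^++w^-\le2\le2c$, at most one of the two terms in $b_f$ is nonzero at any point, and
$$
w^+-c\le b_f\le c-w^- .
$$
By (14) and Lemma 4,
$$
u-c\bar\rho\le\tilde f+h^2o_p(1),\qquad l+c\bar\rho\ge\tilde f-h^2o_p(1).
$$
Hence $\hat f_n=\tilde f+h^2o_p(1)=f+\rho b_f+h^2o_p(1)$. Finally, $\|b_f\|=\{W(f)-c\}_+$. ∎

The proof of the guarantee used no property of $\tilde f$, so any estimate may be inserted in (19). Suppose that $f\in\mathcal F_0$, $W(f)<c$ and $\|\tilde f-f\|=o_p(h^2)$. Then (14) shows that $\hat f_n=\tilde f$ with probability tending to one. This proves the last statement of §3.

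*Proof of Theorem* 1(d). Choose $\eta>0$ with $\eta^2\|\Phi\|_1\le\varepsilon$, and put $\check f_n=\psi_{\eta h}*\hat f_n$. The bound on the error follows from (3) and $\|\psi\|_1=1$. For $f\in\mathcal F_0$, part (c) gives
$$
\nabla^2\check f_n=\psi_{\eta h}*\nabla^2f+\frac{\rho}{(\eta h)^2}(\nabla^2\psi)_{\eta h}*\{b_f+o_p(1)\}.
$$
The first term tends uniformly to $\nabla^2f$. In the second, $\rho/h^2$ is constant, $b_f$ is uniformly continuous and $\int\nabla^2\psi=0$. The second term is therefore $o_p(1)$. ∎

## 8. Evaluation of the constants

The rescaling $g(x)\mapsto s^2g(x/s)$ shows that, for $|\theta|<1$,
$$
\omega(\theta)=\sup g(0)\Big(\int g^2\Big)^{-\gamma}, \tag{20}
$$
the supremum being over nonzero $g\in C_c^\infty$ with $\|\theta+\nabla^2g\|\le1$. By mollification we may also admit functions of compact support with Lipschitz gradient which satisfy the constraint almost everywhere.

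*Proof of Theorem* 2. Let $d=1$ and $q=\frac12(1+\theta)$, so that the constraint is $-2q\le g''\le2(1-q)$. For $\theta=0$ this is Fuller's problem of optimal control; see Leonov (1997). Elementary bounds suffice here.

Consider the curve which starts at height $1$ with zero slope, has second derivative first $-2q$ and then $2(1-q)$, and ends at height $1-D$ with zero slope. By direct integration, the integral of its square is
$$
I(q,D)=\Big\{\frac D{q(1-q)}\Big\}^{1/2}\Big\{1-\frac{2(1+q)}3D+\frac{3+6q-q^2}{15}D^2\Big\}.
$$
Put $I_*(q)=\min_{D\ge1}I(q,D)$. We claim that
$$
\{2I(q,1)\}^{-2/5}\le\omega(\theta)\le\{2I_*(q)\}^{-2/5}. \tag{21}
$$
For the lower bound, take $D=1$, continue the curve by zero, reflect it, and use (20).

For the upper bound, translate and rescale $g$ so that $g(0)=\max g=1$. Since $g'(0)=0$, either half of $g$ can be reflected to give an even function satisfying the constraint. It therefore suffices to treat even $g$. Write $\min g=1-D$, where $D\ge1$. Taylor's theorem, with $1-D\le g\le1$, gives
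$$
g'^2\le v(g)^2,\qquad v(z)^2=\min\{4q(1-z),\ 4(1-q)(z-1+D)\}.
$$
On the positive half-line $g$ passes through all of $[1-D,1]$, and so
$$
\int_0^\infty g^2\ge\int_{1-D}^1\frac{z^2}{v(z)}\,dz=I(q,D).
$$
The last equality holds because the curve described above has slope $-v(z)$ at height $z$. This proves (21).

Put $\alpha=\sqrt3-1$ and $\nu=2/\sqrt3-1$. Differentiation shows that the minimum over $D\ge1$ occurs at $D=1/(1-\nu q)$, whence
$$
I_*(q)=\frac{8(1-\alpha q)}{15(1-\nu q)^{3/2}\{q(1-q)\}^{1/2}} .
$$
The derivative of $I_*$ has the sign of the increasing cubic
$$
3\alpha\nu q^3-q^2+(1+\alpha+\nu)q-1,
$$
whose root is $q=0.754\ldots$. Thus $\min I_*=0.6682\ldots$. Also
$$
I_*(\tfrac12)=0.7630\ldots,\qquad I(\tfrac12,1)=\frac{23}{30},\qquad I(\tfrac34,1)=\frac{71}{60\sqrt3}<0.6832 .
$$
By (21),
$$
w(\tfrac12)\ge\Big(\frac{0.7630}{0.6832}\Big)^{2/5}>1.045,\qquad
\kappa\le\Big(\frac{23/30}{0.668}\Big)^{2/5}<1.057 .
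$$

Silverman's kernel equals $\frac12-\frac12|x|^3+\frac14x^4$ for $|x|\le1$, equals $\frac14|x|(2-|x|)^3$ for $1\le|x|\le2$, and vanishes elsewhere. It is nonnegative and even, with $\int K^2=997/2520$ and $\int x^2K=7/15$. Hence
$$
c_K\omega(0)=\frac54\Big(\int K^2\Big)^{2/5}\Big(2\int x^2K\Big)^{1/5}<0.8509 .
$$
By (21), $\omega(0)\ge(23/15)^{-2/5}>0.8428$. Therefore $c_K<1.01$. ∎

*Proof of Theorem* 3. Theorem 1 has already been proved for every $d$. Let $g_E=(1-|x|^2)_+/(2d)$, $K=g_E/\int g_E$ and $e_d=c_K$. The guarantee and the bound at a fixed density were obtained in (10) and (11).

The function $G$ is nonnegative, so applying (3) at zero to the polynomial $(1-|x|^2)/(2d)$ gives
$$
g_E(0)=\int Kg_E+\int G=\Omega_K\Big(0,\int g_E^2\Big).
$$
By (5),
$$
e_d\,\omega(0)\le g_E(0)\Big(\int g_E^2\Big)^{-\gamma}. \tag{22}
$$

Fix $|\theta|<1$, and put $a=1+\theta$ and $m=2/(1-\theta)$. Define $g(x)=y(|x|^d)/(2d)$, where $y(v)=0$ for $v\ge m$ and
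$$
y(v)=\frac{2(1-\theta)}d\int_v^m(m-z)z^{2/d-2}\,dz\quad(1\le v\le m),
$$
$$
y(v)=y_1+a(1-v^{2/d})\quad(0\le v\le1),\qquad y_1=y(1).
$$
Then $g$ has Lipschitz gradient. Its Laplacian is $-1-\theta$ on the unit ball, $1-\theta$ on the surrounding shell, and zero outside. Thus $g$ is admissible in (20).

Since $z^{2/d-2}$ is nonincreasing, $y(v)\le y_1(m-v)^2/(m-1)^2$ on $[1,m]$. Also
$$
\int_0^1(1-v^{2/d})\,dv=\frac2{d+2},\qquad\int_0^1(1-v^{2/d})^2\,dv=\frac8{(d+2)(d+4)} .
$$
It follows that $\int g^2/\int g_E^2\le S$, where
$$
S=a^2+\tfrac12a(d+4)y_1+\tfrac1{40}(m+4)(d+2)(d+4)y_1^2 .
$$
Combining (20) and (22), we obtain
$$
w(\theta)\ge e_d(a+y_1)S^{-\gamma}. \tag{23}
$$

Take $\theta=\frac12$. To prove $w(\frac12)>e_d$, it is enough to show that
$$
(\tfrac32+y_1)^{(d+4)/2}>\tfrac94+\tfrac34(d+4)y_1+\tfrac15(d+2)(d+4)y_1^2. \tag{24}
$$
By Taylor's theorem the left side is at least
$$
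(\tfrac32)^{d/2}\big\{\tfrac94+\tfrac34(d+4)y_1+\tfrac18(d+2)(d+4)y_1^2\big\}.
$$
This proves (24) for $d\ge3$, since then $(\frac32)^{d/2}>\frac85$. For $d=1$ we have $y_1=\frac92$; the left side exceeds $88$ and the right side is below $80$. For $d=2$ we have $y_1=2\log4-\frac32$; the left side exceeds $21$ and the right side is below $16$.

Thus $w(\frac12)>e_d\ge1$. The proof of the Corollary now applies in every dimension, since the absolute Laplacian of a spherical normal density is greatest at its mode. The bound $\kappa_d\le2$ follows from $w\ge0$ and $w(\theta)+w(-\theta)\le2$.

Finally, let $d\to\infty$ with $\theta$ fixed. Then $y_1=O(1/d)$ and $a^2\le S=O(1)$, so (23) gives
$$
w(\theta)\ge e_d\{1+\theta-o(1)\}.
$$
Taking $\theta=0$ shows that $e_d\to1$. Applying the inequality to both $\theta$ and $-\theta$, and using $w(\theta)+w(-\theta)\le2$, gives $w(\theta)\to1+\theta$. Since $\theta$ may be arbitrarily close to one, $\kappa_d\to2$. ∎
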